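\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\newcommand{\RR}{\mathscr R}
\newcommand{\El}{\mathsf E}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{How Much Precision Does Depth Buy?\\
An Entropy Law for Quantized Residual Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How accurate can $D$ low-bit residual steps of size $1/D$ be? The general
guarantee is an error of order $1/D$, under which each further bit of accuracy
doubles the depth. We show that depth can instead grow linearly in the number
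of bits, and we identify the constant. Take any network with $L$ real weight
matrices whose entries are at most $\mu$ in magnitude, strictly inside the range
of a uniform quantizer. With four helper registers and an arbitrarily weak
ternary linear coupling, one fixed low-bit library emulates the network to
uniform error $\eps$ at depth $(1+o(1))L\log(1/\eps)/H(\mu)$. Here $H(\mu)$ is
the largest entropy of a quantized weight with mean $\mu$. The schedule is found
in expected polynomial time, and a converse matches the constant in the limit of
wide layers and weak coupling. On a finite sample no helpers are needed. Every
nonlinear analytic Lipschitz library of width at least three that contains the
elementary affine operations converges exponentially on an open dense subset of
its reachable set. For almost every target in that subset, matching a
first-order depth-$L$ comparator takes depth $\Theta(\log L)$. For smooth
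continuous-depth teachers, the uniform error decays faster than every power of $D$.
\end{abstract}

\section*{At a Glance: Exchange Law and Central Claims}

\noindent\textbf{Exchange law.} With a fixed finite library and a fixed horizon,
the depth needed to emulate $L$ real-weight layers to error $\eps$ is at most
\begin{equation}\label{eq:law}
\boxed{\;D=(1+o(1))\,\frac{L\log(1/\eps)}{H(\mu)}\;}\qquad(\eps\to0).
\end{equation}
For ternary weights, $H(\mu)=\log3-\frac34\mu^2+O(\mu^4)$. At small amplitude,
one microstep therefore supplies almost one full ternary digit of every weight
in a layer.

\begin{enumerate}
\item \textbf{The entropy rate is achieved} for every architecture, in the
full-map norm, even with one-bit weights (Theorem~\ref{thm:main}).
\item \textbf{The rate is optimal} over architectures, up to terms that vanish
for wide layers and weak coupling (Theorem~\ref{thm:converse}).
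\item \textbf{Matching depth is typically logarithmic} on finite samples, for a
broad class of libraries left exactly as declared (Theorem~\ref{thm:sample}).
\item \textbf{Smooth flows converge superpolynomially} in the full-map norm
(Theorem~\ref{thm:flow}).
\end{enumerate}

\section{Introduction}

A quantized residual network chooses each of its steps from a finite library of
fields $G_1,\dots,G_J$. If the total residual time is held at one, a schedule
$\sigma$ of depth $D$ executes
\begin{equation}\label{eq:euler}
z_{k+1}=z_k+hG_{\sigma_k}(z_k),\qquad h=1/D,\quad 0\le k<D,
\end{equation}
on all inputs at once. Let $E_D(F)$ be the least uniform error with which such a
schedule approximates a map $F$. Soltanalian~\cite{Sol} proved that $E_D(F)$
lies within $O(1/D)$ of the distance from $F$ to the relaxed reachable set, the
closure of the maps obtained by mixing the fields in continuous time. He also
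gave fixed targets whose error is exactly of order $1/D$.

That result locates the infinite-depth limit. It leaves the rate of exchange
between depth and precision open across an exponential range. At rate $1/D$, an
accuracy of $b$ bits costs about $2^b$ steps. The packing converse in the same
paper only counts the $J^D$ schedules, and for a family of teachers with
finitely many real parameters it demands only a constant times $b$ steps.
\begin{quote}
\emph{Can steps that all shrink like $1/D$ turn the information in a schedule
into numerical precision, and how much of it is lost?}
\end{quote}
We show that they can. The essential loss is the entropy spent on making the
quantized weights average to the right value.

\subsection{Two notions of replacement}

We follow the terminology of \cite{Sol}. \emph{Direct emulation} asks for the
map of a given real-weight network, and its price is \eqref{eq:law}.
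\emph{Accuracy matching} asks for the least depth $D_{\rm match}(L)$ at which the
student approximates a target as well as a depth-$L$ high-precision comparator
does. When both errors are of first order, $D_{\rm match}(L)=\Theta(L)$
\cite{Sol}. The scalar teacher behind that law lies on the boundary of its
reachable set. For the libraries of Section~\ref{sec:sample}, reachable targets
with first-order error form a nowhere dense set.

\subsection{Where the extra digits come from}

Summing low-bit matrices with step $1/D$ produces only a grid of spacing about
$1/D$. Linear couplings between registers produce integer polynomials in $1/D$,
and a monic polynomial of degree $k$ reaches the $k$th digit in base $D$.
Such a digit holds $\log D$ nats, while a step supplies a bounded amount of
information per weight. We therefore visit each degree about $\log D/H(\mu)$
times and combine the visits by modular subset sums. The difficulty is to do
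this while returning every helper register exactly to its starting value and
wasting only $o(D)$ steps.

\paragraph{Scope.} All results are asymptotic in $D$ for a fixed architecture.
They concern weight precision; the required state precision is given in
Corollary~\ref{cor:state}. Logarithms are natural unless marked otherwise.

\paragraph{Road map.} Section~\ref{sec:related} discusses earlier work and
Section~\ref{sec:model} fixes the model. Section~\ref{sec:arith} builds the
arithmetic used throughout. Sections~\ref{sec:main} and~\ref{sec:converse} prove
the entropy law. Sections~\ref{sec:sample} and~\ref{sec:flow} treat general
libraries and continuous-depth teachers.

\section{Related Work and Novelty Boundary}\label{sec:related}

\subsection{Depth--precision tradeoffs}

The model \eqref{eq:euler} and the two notions of replacement are taken from
\cite{Sol}, whose upper bound belongs to the theory of sum-up rounding
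\cite{SBD}. The program is continued in \cite{PS}; we have not had access to the
full text of that paper and make no comparison with it. Ou, Schenkel, and
B\"olcskei~\cite{OSB} convert high-precision ReLU networks into deeper
low-precision ones while preserving memory optimality up to constant factors.
G\"unt\"urk and Li~\cite{GL} prove approximation rates for one-bit networks.
Cai~\cite{Cai} proves universality of a finite vocabulary of flow maps. In these
three works a layer may change the state by an amount of order one, so that, for
example, repeated halving is available. The fixed horizon in \eqref{eq:euler}
excludes this. For Lipschitz fields and large $D$, the entire student is
bi-Lipschitz with constants independent of $D$.

\subsection{Oversampling, quantized control, and gate synthesis}

One-bit sigma--delta modulation has exponential accuracy on bandlimited signals
\cite{Gun,DGK}. Krahmer and Ward~\cite{KW} bound its exponent by an
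amplitude-dependent entropy. Our converse adapts their counting argument. Our
construction concerns a different system and does not determine the bandlimited
exponent. Whether quantized control systems have discrete or dense reachable
sets is studied in \cite{BMP}. The Solovay--Kitaev theorem \cite{DN} gives words
of polylogarithmic length in fixed gates. Here the gates tend to the identity as
the word grows.

\subsection{Ingredients from earlier work}

Multiplying by commutators while restoring the working registers is due to
Ben-Or and Cleve~\cite{BC}. Conjugating elementary matrices to obtain short
words appears in \cite{LMR}. Reading digits from the fine end is the usual
procedure for rational bases \cite{AFS}. Lemma~\ref{lem:hash} uses the random
subset-sum method of Erd\H os and R\'enyi~\cite{ER}, and it plays the role of the
short inner code in Forney's concatenation \cite{For}. Lemma~\ref{lem:regular}
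combines Krener's accessibility argument \cite{Kre} with the principle that
affine symmetry and one nonlinearity suffice for interpolation; see \cite{CLLS}.

\paragraph{Summary of the boundary.} The contribution is exponential synthesis
at fixed horizon and step $1/D$, its sharp entropy constant, and the resulting
logarithmic matching depth.

\section{Real-Weight Teachers and the Low-Bit Library}\label{sec:model}

\subsection{Teachers}

The state $z$ consists of finitely many registers in $\R^n$ and starts in a
compact set $\Xi$. An \emph{architecture} has $L$ layers. Layer $\ell$ has a
destination register and a locally Lipschitz feature map
$\varphi_\ell(z)\in\R^p$ that does not read that register. For
$X\in\R^{n\times p}$, the map $S_\ell(X)$ adds $X\varphi_\ell(z)$ to the
destination. A teacher is
\[
F_\Theta=S_L(\Theta_L/L)\circ\dots\circ S_1(\Theta_1/L),
\]
with $P=np$ real weights per layer. We write $\norm{\cdot}$ for the largest
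absolute entry.

Reversible residual networks \cite{RevNet} have additive updates of this form.
Any feedforward network, ResNet, or Transformer takes this form once each matrix
product is given its own register. The nonlinearities, attention, and residual
sums then become part of the features, and rescaling a feature map rescales its
weights. Weights shared across tokens only add a passive index to registers and
features.

\subsection{Students}

Fix a uniform alphabet with $Q\ge2$ levels,
\[
\A=\{-A,-A+1,\dots,A\},\qquad A=(Q-1)/2,
\]
and a coupling strength $\kappa$ with $1/\kappa\in\{1,2,\dots\}$. Add four
helper registers $u_1,\dots,u_4$, initially zero, which no feature map reads.
A library element is a triple $(\ell,B,W)$. Here
$B\in\A^{n\times p}\cup\{0\}$, and the \emph{wiring} $W$ is a $5\times5$ matrix
with entries in $\{-1,0,1\}$ and zero diagonal. If $u_0$ denotes the destination
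of layer $\ell$ and $u=(u_0,\dots,u_4)$, the step is
\begin{equation}\label{eq:step}
u\longmapsto u+h\bigl(\kappa Wu+e_0\otimes B\varphi_\ell(z)\bigr).
\end{equation}
The library does not depend on $D$ or $\Theta$. It has
$J\le2\cdot3^{20}LQ^P$ elements, so $\log J\le P\log Q+\log L+23$.

For $0<\mu<A$ define the worst-case error and its exponents by
\[
\eps_D=\sup_{\norm\Theta\le\mu}E_D(F_\Theta),\qquad
\gamma_-=\liminf_{D\to\infty}\frac LD\log\frac1{\eps_D},\qquad
\gamma_+=\limsup_{D\to\infty}\frac LD\log\frac1{\eps_D}.
\]
Errors are uniform over $\Xi$, and the target value of each helper is zero. Put
\begin{equation}\label{eq:H}
Z(\beta)=\sum_{a\in\A}\mathrm e^{\beta a},\qquad
H(\mu)=\inf_{\beta\ge0}\{\log Z(\beta)-\beta\mu\}.
\end{equation}
The function $H$ is positive and continuous on $(-\infty,A)$ and equals $\log Q$
for $\mu\le0$. For $0\le\mu<A$ it is the maximum entropy of a law on $\A$ with
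mean $\mu$.

\section{Exact Arithmetic with Near-Identity Steps}\label{sec:arith}

Throughout, $N=D/\kappa\ge3$ and $t=\kappa h=1/N$.

\subsection{Closed walks}

A \emph{walk} of length $\Lambda$ is a sequence of matrices
\[
U_0=I,\qquad U_k=U_{k-1}(I+tW_k)\quad(1\le k\le\Lambda),
\]
where each $W_k$ is a wiring. It is \emph{closed} if $U_\Lambda=I$. Each vertex
$k<\Lambda$ is declared \emph{active} or \emph{silent}. The walk
\emph{represents} every vector
\[
\sum_{k\text{ active}}b_k\,U_ke_0\in\R^5,\qquad b_k\in\A.
\]
Concatenating closed walks adds the vectors they represent. A vertex can be
repeated by taking $W=0$, which we call a rest. Two active copies of a vertex
can jointly carry any digit in $\{-1,0,1\}$.

\begin{lemma}[Execution]\label{lem:exec}
Suppose a closed walk of length $\Lambda$ represents $X_{ij}e_0$ for every entry
of $X\in\R^{n\times p}$. Then $\Lambda$ student steps execute $S_\ell(hX)$
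exactly and restore the helpers.
\end{lemma}

\begin{proof}
Collect the digits used at vertex $k$ into a matrix $B_k$, with $B_k=0$ at silent
vertices. Execute $(\ell,B_{k-1},W_k)$ in the order $k=\Lambda,\dots,1$. The
registers read by $\varphi_\ell$ do not move. By \eqref{eq:step}, the final
value of $u$ is
\[
U_\Lambda u+h\sum_{k<\Lambda}U_ke_0\otimes B_k\varphi_\ell(z)
=u+e_0\otimes hX\varphi_\ell(z).\qedhere
\]
\end{proof}

\subsection{Short words and base-$N$ digits}

For $i\ne j$ let $\El_{ij}(x)=I+xe_ie_j^\top$. An \emph{elementary move}
multiplies on the right by some $\El_{ij}(\pm t)$. For distinct $i,j,k$,
\begin{equation}\label{eq:comm}
\El_{ik}(x)\El_{kj}(y)\El_{ik}(-x)\El_{kj}(-y)=\El_{ij}(xy).
\end{equation}
Define $q_{-1}=0$, $q_0=1$, and $q_k=tq_{k-1}+q_{k-2}$. For $k\ge0$, $q_k$ is a
monic integer polynomial of degree $k$ in $t$, and $0\le q_k\le(1+t)^k\le3$ when
$k\le N$.

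For an ordered pair $(a,b)$ of helpers, let $\Gamma_k$ be the product of the
first $k$ factors of $\El_{ba}(t)\El_{ab}(t)\El_{ba}(t)\cdots$. Put $\iota_k=b$
for even $k$ and $\iota_k=a$ for odd $k$. The factor numbered $k+1$ adds $t$
times column $\iota_k$ to column $\iota_{k+1}$. By induction,
\begin{equation}\label{eq:fib}
\Gamma_ke_{\iota_k}=\Gamma_{k+1}e_{\iota_k}=q_{k-1}e_a+q_ke_b.
\end{equation}

\begin{lemma}[Short words]\label{lem:words}
Using three registers, $\El_{ij}(ct^2)$ is a product of $O(\sqrt N)$ elementary
moves for each integer $0\le c<N$. For even $k$, $\El_{0a}(t^2q_k)$ is a product
of $4k+4$ elementary moves.
\end{lemma}

\begin{proof}
Write $c=c'\lceil\sqrt N\rceil+c''$ with $0\le c',c''\le\sqrt N$ and apply
\eqref{eq:comm} twice. For the second claim, \eqref{eq:fib} gives
\[
\Gamma_k^{-1}\El_{0b}(t)\Gamma_k=\El_{0a}(tq_{k-1})\El_{0b}(tq_k).
\]
Since $\El_{0a}$ commutes with $\El_{0b}$ and $\El_{ba}$, the commutator of this
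matrix with $\El_{ba}(t)$ is $\El_{0a}(t^2q_k)$.
\end{proof}

\begin{lemma}[Digit extraction]\label{lem:digits}
For $r_0<k\le r$, let $f_k$ be the value at $t$ of a monic integer polynomial of
degree $k$, and let $\mathcal D_k\subset\Z$ meet every residue class modulo $N$.
Every $x\in t^r\Z$ can be written as $\sum_kd_kf_k+x'$ with $d_k\in\mathcal D_k$
and $x'\in t^{r_0}\Z$.
\end{lemma}

\begin{proof}
We have $f_r\in t^r+t^{r-1}\Z$ and $t^{r-1}=Nt^r$. Choosing
$d_r\equiv x/t^r\pmod N$ gives $x-d_rf_r\in t^{r-1}\Z$. Continue downward.
\end{proof}

The next lemma already gives exponential accuracy, with a nonoptimal constant.

\begin{lemma}[Exact corrections]\label{lem:corr}
Let $2\le r\le N$ and $Y\ge1$, and let $a$ be any of the five registers. There is
a closed walk of length at most
\[
C\bigl((YN^2)^{1/3}+(r+\sqrt N)\log N\bigr)
\]
that represents $xe_a$ for every $x\in t^r\Z$ with $|x|\le Y$. The constant $C$
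is absolute. The walk uses only rests and elementary moves on three registers.
\end{lemma}

\begin{proof}
Choose distinct helpers $b',b$ with $a\in\{0,b'\}$. Suppose a closed walk visits
a matrix $V$ with $(Ve_0)_b=v$. Run it once with digit $-d$ at that vertex. Then
move silently to $\El_{ab}(y)$, run the same moves with digit $d$, and return
silently to $I$. The net contribution is
\begin{equation}\label{eq:diff}
d\,\bigl(\El_{ab}(y)-I\bigr)Ve_0=d\,yv\,e_a,\qquad d\in\{-1,0,1\}.
\end{equation}
The two runs can serve any number of vertices simultaneously.

First use the vertices $V_j=\Gamma_j\El_{\iota_j0}(t)$, $0\le j\le r-3$, built on
the pair $(b',b)$. They lie on a closed elementary walk of length $O(r)$, and
$(V_je_0)_b=tq_j$. Apply \eqref{eq:diff} with $y=2^it^2$ for every $2^i<N$. By
binary expansion, we represent every
\[
\sum_{j=0}^{r-3}d_jt^3q_j\,e_a,\qquad d_j\in\{0,\dots,N-1\},
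\]
at cost $O((r+\sqrt N)\log N)$. These sums have size at most $3rNt^3\le1$. By
Lemma~\ref{lem:digits}, it remains to represent $x'e_a$ for $x'\in t^2\Z$ with
$|x'|\le2Y$.

Let $\nu=\lfloor(2YN^2)^{1/3}\rfloor+1$. The integer $|x'|/t^2$ has at most
three digits in base $\nu$. Apply \eqref{eq:diff} with $y=\alpha t$ and
$V=\El_{b0}(\beta t)$ for $(\alpha,\beta)=(1,1),(1,\nu),(\nu,\nu)$, placing
$\nu$ ternary digits at each $V$. This represents $x'e_a$ at cost $O(\nu)$.
\end{proof}

\section{Synthesis at the Entropy Rate}\label{sec:main}

\begin{theorem}[Entropy-rate emulation]\label{thm:main}
For every architecture, alphabet, coupling strength $\kappa$, and $0<\mu<A$,
\[
\gamma_-\ge H(\mu).
\]
Thus the depth \eqref{eq:law} suffices for every teacher with
$\norm\Theta\le\mu$. The layer indices, wirings, and silent positions of the
schedule can be chosen independently of $\Theta$. For each exponent below
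$H(\mu)$, schedules achieving it can be computed from the weights in expected
time polynomial in $D$.
\end{theorem}

\subsection{One base-$N$ digit from a block of biased symbols}

\begin{lemma}[Modular covering with prescribed mean]\label{lem:hash}
Fix $0<\mu'<A$. As $N\to\infty$ there are
\[
M=(1+o(1))\frac{\log N}{H(\mu')},\qquad s=(\mu'+o(1))M,
\]
integers $c_1,\dots,c_M\in[0,N)$, and $\omega\in\{0,\frac12\}$ with the following
property. For either choice of sign, the integers
\[
\sum_ic_ib_i-\omega,\qquad b\in\A^M,\quad\sum_ib_i=\pm s,
\]
meet every residue class modulo $N$.
\end{lemma}

\begin{proof}
Approximate the maximum-entropy law with mean $\mu'$ by empirical laws. By
Stirling's formula there is a set $\mathcal S\subset\A^{M_0}$ of words with a
common empirical law such that $|\mathcal S|\ge N$,
$M_0=(1+o(1))\log N/H(\mu')$, and the common mean is $\mu'+o(1)$.

Choose $c_1,\dots,c_{M_0}$ independently and uniformly from $\{0,\dots,N-1\}$.
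All sums $c\cdot b$ lie in one coset of $\Z$, which has $N$ classes modulo $N$.
Two different words differ in some coordinate by a nonzero integer of magnitude
less than $Q$, so their sums agree modulo $N$ with probability at most $Q/N$.
The expected number of ordered pairs with congruent sums is therefore at most
$(Q+1)|\mathcal S|^2/N$. By Markov's inequality and Cauchy--Schwarz, with
probability at least $1/2$ the sums cover at least $N/(2Q+2)$ classes.

Now append two coordinates with multipliers $(c,0)$ and digits $(A,A-1)$ or
$(A-1,A)$. All words still have a common digit sum. The covered set $\mathcal Y$
becomes a translate of $\mathcal Y\cup(\mathcal Y+c)$. If a fraction $\rho$ of
the classes was missing, the new missing fraction averages $\rho^2$ over $c$.
Take the best $c$ and repeat $O(\log\log N)$ times, until the missing fraction is
less than $1/N$ and hence zero. The final coset is $\omega+\Z$ with
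$\omega\in\{0,\frac12\}$. It is symmetric, so negating the words gives the claim
for $-s$.
\end{proof}

\subsection{The pipelined walk}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\mu'\in(\mu,A)$ and $\eta>0$ with $(1-\eta)\mu'>\mu$. Take $M,s,c_i,\omega$
from Lemma~\ref{lem:hash}, and define the even integers
\[
R=2\bigl\lceil\sqrt{\log D}\,\bigr\rceil,\qquad
m=2\Bigl\lfloor\frac{(1-\eta)D}{2LRM}\Bigr\rfloor .
\]
We construct one closed walk of length at most $D/L$ such that every real $x$
with $|x|\le\mu D/L$ is within $t^{Rm}$ of some $\hat x$ for which $\hat xe_0$ is
represented. Throughout, $D$ is large.

\paragraph{Step 1: the vertices.}
The walk has rounds $g=0,\dots,R-1$. Each round has passes $i=1,\dots,M$, and
each pass has active vertices $j=0,\dots,m-1$. Put
\[
T_g=\El_{01}(t^2q_{gm})\,\El_{03}(t^2q_{gm}).
\]
Pass $i$ uses the pair $(a,b)=(1,2)$ if $i$ is odd and $(a,b)=(3,4)$ if $i$ is
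even. Primes refer to the other pair. The active vertices are
\begin{equation}\label{eq:vertex}
U_{gij}=T_g\;\bigl[\El_{ab}(c_it^2)\Gamma_{j+1}\bigr]\;
\bigl[\El_{a'b'}(c_{i-1}t^2)\Gamma'_{m-j-1}\bigr]\;\El_{\iota_j0}(t),
\end{equation}
with the second bracket omitted when $i=1$. The two brackets act on disjoint
coordinates and commute. While one pair advances, the other unwinds the
preceding pass.

We check that consecutive vertices of a pass are one step apart. From $j-1$ to
$j$, the product of the brackets is multiplied on the right by $I+tW$. Here $W$
is $e_{\iota_j}e_{\iota_{j+1}}^\top$ minus, if $i>1$, one off-diagonal matrix unit
of the primed pair. Since $e_0^\top W=0$ and $We_{\iota_j}=0$,
\[
\El_{\iota_{j-1}0}(-t)\,(I+tW)\,\El_{\iota_j0}(t)
=I+t\bigl(W+(e_{\iota_j}-e_{\iota_{j-1}})e_0^\top\bigr).
\]
The matrix in parentheses on the right is a wiring.

All other vertices are silent. At the end of a pass the primed factor
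$\Gamma'_0$ is the identity. We remove $\El_{\iota_{m-1}0}(t)$, replace the
multiplier $c_{i-1}$ by $c_{i+1}$, and enter the next pass. By
Lemma~\ref{lem:words} this takes $O(\sqrt N)$ moves. A round starts from $I$ by
building $T_g$ and the first multiplier. It ends by unwinding its last pass and
removing the multipliers and $T_g$. The walk is thus closed. It has
$RMm=(1-\eta+o(1))D/L$ active vertices, and the number of silent ones is
\[
O\bigl(RM\sqrt N+R^2m\bigr)=O\bigl(D/\sqrt{\log D}\bigr).
\]

\paragraph{Step 2: the weight of a digit.}
By \eqref{eq:fib} and \eqref{eq:vertex},
\begin{equation}\label{eq:weight}
U_{gij}e_0=\bigl(1+t^3q_{gm}q_{j-1}+c_if_{gj}\bigr)e_0
+t(q_{j-1}+c_it^2q_j)e_a+tq_je_b,
\end{equation}
where $f_{gj}=t^5q_{gm}q_j$. The polynomial $f_{gj}$ is monic of degree
$5+gm+j$. Each degree from $5$ to $Rm+4$ occurs exactly once.

\paragraph{Step 3: choosing the digits.}
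For each $(g,j)$, the block $(b_{gij})_{i\le M}$ will have sum $\pm s$, denoted
$s_{gj}$. Put $d_{gj}=\sum_ic_ib_{gij}-\omega$. Coordinate $0$ of the represented
vector is then
\begin{equation}\label{eq:zero}
\sum_{g,j}\bigl[s_{gj}(1+t^3q_{gm}q_{j-1})+\omega f_{gj}\bigr]
+\sum_{g,j}d_{gj}f_{gj}.
\end{equation}
We have $Rms=((1-\eta)\mu'+o(1))D/L\ge|x|$, so the signs can be chosen with
$|x-\sum s_{gj}|\le s$. This fixes the first sum in \eqref{eq:zero}. Subtract it
from $x$ and round the difference to $t^{Rm+4}\Z$. This rounding is the only
approximation in the construction.

By Lemma~\ref{lem:hash}, each $d_{gj}$ can still take any residue modulo $N$.
Lemma~\ref{lem:digits} therefore provides blocks for which the second sum in
\eqref{eq:zero} equals the rounded difference minus some $x'\in t^4\Z$. Because
$|d_{gj}|\le AMN+1$ and $0\le f_{gj}\le9t^5$, we have $|x'|\le s+1$.

\paragraph{Step 4: clearing the helpers.}
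The helper coordinates in \eqref{eq:weight} do not depend on $g$. They are
integer polynomials in $t$ of degree at most $m+2$ and have size at most $6t$.
Since $R$ is even, $\sum_gb_{gij}$ is an integer even when $\A$ consists of
half-integers. Hence each helper coordinate of the represented vector lies in
$t^{m+2}\Z$ and has size at most $6A$.

Append the five walks of Lemma~\ref{lem:corr}, with $r=m+2$ and $Y=s+1+6A$. They
cancel the helper coordinates and add $x'$ to coordinate $0$, both exactly.
Their total length is
\[
O\bigl(D^{2/3}\log D+m\log D\bigr)=O(D/R)=o(D).
\]
The complete walk has length $(1-\eta+o(1))D/L\le D/L$ and represents
$\hat xe_0$ with $|\hat x-x|\le t^{Rm}$.

\paragraph{Step 5: the network.}
Apply this to every entry of $D\Theta_\ell/L$. Use Lemma~\ref{lem:exec} for
$\ell=1,\dots,L$ in turn, and pad with steps having $B=0$ and $W=0$. The student
computes exactly a map $F_{\hat\Theta}$ with
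\[
\norm{\hat\Theta-\Theta}\le N^{-Rm}
=\exp\bigl(-(1-\eta+o(1))H(\mu')D/L\bigr).
\]
The map $\Theta\mapsto F_\Theta$ is Lipschitz on bounded sets, uniformly over
$\Xi$. Thus $\gamma_-\ge(1-\eta)H(\mu')$. Let $\eta\to0$ and then $\mu'\to\mu$.

The walk does not depend on $\Theta$. Since $Q^M=D^{O(1)}$, the random choice in
Lemma~\ref{lem:hash} can be tested, and its blocks tabulated, in polynomial time.
The remaining work is exact arithmetic on numbers with polynomially many bits.
\end{proof}

\begin{corollary}[State precision]\label{cor:state}
The depth \eqref{eq:law} still suffices if the whole state is rounded after every
step to $\log_2(1/\eps)+\log_2\log(1/\eps)+O(1)$ fractional bits.
\end{corollary}

\begin{proof}
While a layer is being executed, its features are constant and \eqref{eq:step} is
affine with linear part $I+O(h)$. The exact states therefore stay in a bounded
set independent of $D$. On its unit neighborhood every step is
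$(1+O(h))$-Lipschitz. Rounding errors of size $\rho$ accumulate to $O(D\rho)$,
provided this is less than one. Take $\rho$ to be a small multiple of $\eps/D$,
and apply Theorem~\ref{thm:main} with $\eps/2$.
\end{proof}

\section{Necessity of the Entropy Price}\label{sec:converse}

Call an architecture \emph{identifiable} if $\Theta\mapsto F_\Theta$ is
bi-Lipschitz on some open subset of $\{\norm\Theta<\mu\}$. Call it
\emph{parallel} if the destinations are distinct and start at zero, and all
layers use one feature map $\varphi$ that reads no destination and has linearly
independent coordinates on $\Xi$. Parallel architectures exist for all $L,n,p$.
A converse needs some such condition, because redundant weights need not be
approximated at all.

\begin{theorem}[Entropy converse]\label{thm:converse}
Every identifiable architecture satisfies $\gamma_+\le\log Q+(23+\log L)/P$.
Every parallel architecture satisfies
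\begin{equation}\label{eq:sandwich}
H(\mu)\le\gamma_-\le\gamma_+\le
H\bigl(\mu-4\kappa A\mathrm e^{4\kappa}\bigr)+\frac{23+\log L}{P}.
\end{equation}
The last term can be dropped if layer indices, wirings, and silent positions are
required to be independent of the teacher, as they are in Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
In the identifiable case, one schedule serves a subset of the given open set with
diameter $O(\eps_D)$. Comparing volumes in $\R^{LP}$ gives
$J^D\eps_D^{LP}\ge c>0$, which is the first claim.

In the parallel case, every destination and helper equals a matrix times
$\varphi$ at all times. If $\rho_k$ is the largest absolute entry of these
matrices after $k$ steps, then $\rho_{k+1}\le(1+4t)\rho_k+hA$. Hence
$\rho_k\le A\mathrm e^{4\kappa}$. Let $X_\ell$ be the final matrix of destination
$\ell$. Each step changes at most one destination, so
\[
\Bigl\lVert\sum_\ell X_\ell-h\sum_kB_k\Bigr\rVert
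\le\delta:=4\kappa A\mathrm e^{4\kappa}.
\]
Fix $0<\eta<\mu$ and consider teachers with all weights in $[\mu-\eta,\mu]$. By
linear independence, an optimal schedule has
$\norm{X_\ell-\Theta_\ell/L}=O(\eps_D)$, which tends to zero. For large $D$, the
$PD$ entries of its matrices $B_k$ therefore have mean at least
$\nu=\mu-2\eta-\delta$. For every $\beta\ge0$, the number of schedules with this
property is at most
\[
\mathrm e^{-\beta\nu PD}\bigl(3^{20}L\,(Z(\beta)^P+1)\bigr)^D.
\]
Since $Z(\beta)\ge1$, optimizing over $\beta$ bounds this number by
$\exp(D(PH(\nu)+23+\log L))$. These schedules serve a parameter set of volume
$\eta^{LP}$, and each serves volume $O(\eps_D^{LP})$. Take logarithms, let
$D\to\infty$, and then let $\eta\to0$. If only the active matrices $B_k$ may
vary, the count is at most $\mathrm e^{-\beta\nu PD}Z(\beta)^{PD}$, which proves
the last claim.
\end{proof}

\paragraph{Necessity consequence.} Without wiring, the matrices $X_\ell$ in a
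parallel architecture have entries in $(h/2)\Z$, and the worst-case error is at
least of order $1/D$. An arbitrarily weak coupling changes this to exponential
decay, with exponent tending to $H(\mu)$ as $\kappa\to0$ and $P\to\infty$.

\section{Logarithmic Matching Depth for General Libraries}\label{sec:sample}

We now return to \eqref{eq:euler} with a library of fields on $\R^w$. No
registers or operations are added. The inputs are $K$ distinct points, so the
lifted state lies in $\R^d$ with $d=Kw$. Let $\RR(\tau)\subset\R^d$ be the closure
of the set of time-$\tau$ endpoints of $\dot z=\sum_jp_jG_j(z)$, where $p$ is a
measurable probability vector shared by all inputs.

\begin{assumption}\label{ass}
We have $w\ge3$. The fields are real analytic and globally Lipschitz, and at
least one is not affine. The library contains the fields $0$, $\pm e_i$, and
$\pm z_je_i$ for all $i,j$.
\end{assumption}

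An example is the library of all blocks $Uz+V\tanh(Wz+b)+c$ with ternary
parameters. GELU or SiLU may replace $\tanh$. Relaxed flows are uniformly
bi-Lipschitz, so every element of $\RR(\tau)$ consists of $K$ distinct points.

\begin{theorem}[Exponential convergence in the interior]\label{thm:sample}
Under Assumption~\ref{ass}, the open set
$\mathcal U=\bigcup_{\tau<1}\operatorname{int}\RR(\tau)$ is dense in $\RR(1)$.
There is an absolute constant $c>0$ such that every
$F\in\operatorname{int}\RR(\tau)$, $\tau<1$, satisfies
\[
\liminf_{D\to\infty}\frac1D\log\frac1{E_D(F)}\ge\frac{c(1-\tau)}{d}.
\]
For Lebesgue-almost every $F$, the corresponding upper limit is at most
$(\log J)/d$. Hence, for almost every $F\in\mathcal U$ and any comparators with
error $\Theta(1/L)$,
\[
\boxed{D_{\rm match}(L)=\Theta(\log L).}
\]
\end{theorem}

The proof absorbs the entire discretization error into $d$ small bias shifts, and
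then executes those shifts by Lemma~\ref{lem:corr}.

\subsection{Bias shifts move the sample in every direction}

A \emph{pure path} is a finite concatenation of exact flows of library fields.
Let $\Phi_s$ be its lifted flow map up to time $s$. A pure path starting at $z$
is \emph{regular} if the vectors $(\Phi_s^*e_i)(z)$, over all $s$ and $i$, span
$\R^d$. Here $\Phi^*V=(d\Phi)^{-1}V\circ\Phi$, and $e_i$ is the constant field
acting on all $K$ points. Along a regular path one can insert $d$ translations
$\alpha_ke_{i_k}$ so that the endpoint has invertible derivative in
$\alpha\in\R^d$ at $\alpha=0$. The same holds for the reversed path, whose
derivatives are exactly the vectors above.

\begin{lemma}[Short regular paths]\label{lem:regular}
Under Assumption~\ref{ass}, regular paths of arbitrarily short duration start at
every configuration of distinct points.
\end{lemma}

\begin{proof}
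Among pure paths of duration less than $\delta$, choose one whose span has
maximal dimension. Suppose a nonzero covector annihilates this span. Transport it
to a covector $\lambda=(\lambda_1,\dots,\lambda_K)$ at the endpoint
$(x_1,\dots,x_K)$. By maximality, $\lambda$ annihilates the pullback of $e_i$
along every sufficiently short continuation. Differentiating in the durations
shows that it annihilates every bracket
$[G_{j_1},[\dots,[G_{j_k},e_i]\dots]]$ at this configuration.

Let $\mathcal M$ be the space of analytic fields $V$ on $\R^w$ such that
\begin{equation}\label{eq:module}
\sum_{k=1}^K\lambda_k\cdot X^{-1}V(Xx_k+b)=0
\qquad\text{whenever }\det X>0,\ b\in\R^w .
\end{equation}
Take a nonaffine library field $G$ and an index $i$ with $\partial_iG$
nonconstant. Then $\partial_iG\in\mathcal M$. Indeed, the left side of
\eqref{eq:module} is analytic on the connected affine group. Its iterated
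derivatives at the identity are values of $\lambda$ on brackets of affine fields
with $\partial_iG=\pm[G,e_i]$, and these vanish.

The space $\mathcal M$ is invariant under this group and under partial
differentiation. It contains the homogeneous Taylor components of its members,
as one sees by applying \eqref{eq:module} to $z\mapsto V(sz)$ and expanding at
$s=0$. The field $\partial_iG$ is bounded and nonconstant, hence not a
polynomial. So $\mathcal M$ contains nonzero homogeneous fields $V$ of
arbitrarily large degree.

We may assume that $V(z)$ is not everywhere parallel to $z$. Otherwise
$V=f(z)z$ for a polynomial $f$, and we replace $V$ by
$\partial_1V=(\partial_1f)z+fe_1$. After a linear change with positive
determinant, $V(e_1)=e_2$. Thus $V$ contains the monomial field $z_1^re_2$, where
$r=\deg V$. Positive diagonal matrices act on this monomial by a character shared
with no other monomial field, so $z_1^re_2\in\mathcal M$. Differentiation and
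linear changes now give
\[
(\zeta\cdot z)^rv\in\mathcal M\qquad
\text{for all }r\ge0,\ \zeta\ne0,\ v\perp\zeta .
\]
Hence $\sum_k(\lambda_k\cdot v)(\zeta\cdot x_k)^r=0$ for all $r$. If $\zeta$
separates the points $x_k$, the Vandermonde determinant shows that every
$\lambda_k$ is parallel to $\zeta$. Two nonparallel choices of $\zeta$ give
$\lambda=0$, a contradiction.
\end{proof}

\subsection{Absorbing the discretization error}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
\emph{Density.} The zero field gives $\mathcal U\subset\RR(1)$. Stop a relaxed
trajectory at time $1-2\delta$ and append a regular path of duration less than
$\delta/2$. Small inserted translations can be performed by the fields $\pm e_i$
in total time less than $\delta/2$. The resulting endpoints contain an open
subset of $\RR(1-\delta)$ within $O(\delta)$ of the original endpoint.

\emph{Upper bound on the error.} Let $F\in\operatorname{int}\RR(\tau)$. Apply
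Lemma~\ref{lem:regular} to the negated library at $F$, and reverse the path. We
obtain a pure path of duration less than $(1-\tau)/2$ from some $y\in\RR(\tau)$
to $F$. Let $\Psi(\alpha)$ be its endpoint with $d$ inserted translations, chosen
so that $\Psi(0)=F$ and $\Psi'(0)$ is invertible.

The pure-to-relaxed theorem of \cite{Sol} states that, for Lipschitz fields,
every relaxed endpoint is within $O(h)$ of a pure Euler endpoint with step $h$
and the same horizon, uniformly over bounded horizons. So there are schedules of
$\lfloor\tau D\rfloor$ steps with endpoints $y_D\to y$. Define $\Psi_D(\alpha)$
by starting at $y_D$, replacing each flow segment of duration $s$ by
$\lfloor sD\rfloor$ Euler steps, and inserting the same translations. Then
$\Psi_D\to\Psi$ uniformly near $0$, and the maps $\Psi_D$ are uniformly Lipschitz.
For every sufficiently small closed ball about $0$ and all large $D$, the map
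\[
\alpha\longmapsto\alpha-\Psi'(0)^{-1}(\Psi_D(\alpha)-F)
\]
sends that ball into itself. Brouwer's theorem gives $\alpha_D\to0$ with
$\Psi_D(\alpha_D)=F$.

Round $\alpha_D$ to $(h^{r+1}\Z)^d$. Execute each translation by
Lemmas~\ref{lem:exec} and~\ref{lem:corr}, with $\kappa=1$, the ternary alphabet,
the constant feature $1$, and $Y=1+D\norm{\alpha_D}=o(D)$. The translated
coordinate is register $0$, and two other coordinates serve as helpers. The
formula in the proof of Lemma~\ref{lem:exec} restores the helpers whatever their
contents. Each step of the walk becomes two library steps: a step with $0$ or
$\pm z_je_i$, followed by a step with $0$ or $\pm e_{i_k}$. The $d$ translations
thus cost at most $2Cdr\log D+o(D)$ steps. With
\[
r=\Bigl\lfloor\frac{(1-\tau)D}{8Cd\log D}\Bigr\rfloor,
\]
the whole schedule has at most $D$ steps for large $D$, and we pad it with the
zero field. Its error is $O(D^{-r})$. This gives $c=1/(8C)$.

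\emph{Lower bound on the error.} The points within $J^{-D/d}D^{-2/d}$ of the at
most $J^D$ endpoints have volume $O(D^{-2})$. By Borel--Cantelli, almost every
$F$ has $E_D(F)\ge J^{-D/d}D^{-2/d}$ for all large $D$. Almost every $F$ also has
$E_D(F)>0$ for every $D$. Solving $E_D(F)\le\Theta(1/L)$ with the two bounds gives
the matching depth.
\end{proof}

\paragraph{Two restrictions that cannot be dropped.} First, boundary targets can
remain slow. Take the listed affine fields and one nonlinear field bounded by one
in the maximum norm, with the single input $e_1$. The target $\mathrm e\,e_1$
lies in $\RR(1)$, but every schedule ends at maximum norm at most $(1+1/D)^D$, so
the error is at least of order $1/D$. Second, nonlinearity is needed. If all
fields are affine, the determinant of the linear part of a schedule takes at most
$(D+1)^J$ values. On an affinely spanning sample, Borel--Cantelli then gives
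$E_D(F)=\Omega(D^{-J-2})$ for almost every affine target.

\section{Continuous-Depth Teachers}\label{sec:flow}

We return to the library \eqref{eq:step} and a general compact set $\Xi$. A
\emph{continuous teacher} is the time-one map of the equation in which each layer
adds $\Theta_\ell(\tau)\varphi_\ell(z)$ to the velocity of its destination. The
weights need only be integrable in time. The \emph{length} of the teacher is
$\int_0^1\sum_\ell\norm{\Theta_\ell(\tau)}\,d\tau$. After a change of time,
teachers of length at most $A$ are precisely the relaxed endpoints of the
library without wiring. Any neural ODE $\dot y=\Theta(\tau)\varphi(y)$ is a
continuous teacher on two equal registers that drive each other.

\begin{theorem}[Superpolynomial full-map synthesis]\label{thm:flow}
Let the features be $C^\infty$ and globally Lipschitz, and let $\mu<A$. For every
$k$ there is $C_k$ such that $E_D(F)\le C_kD^{-k}$ for all $D$ and all continuous
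teachers $F$ of length at most $\mu$.
\end{theorem}

We use three standard facts about the order-$r$ signature of a control path,
meaning its iterated integrals up to order $r$ \cite[Chapters 7 and 10]{FV}.
Signatures lie in the free step-$r$ nilpotent group and multiply under
concatenation. By Chow's theorem, for each $\eta>0$ some neighborhood of the
identity in that group consists of signatures of polygons with a bounded number
of coordinate segments and length at most $\eta$. Finally, for smooth fields, two
control paths of length at most $\delta$ with the same order-$r$ signature give
flow maps that differ by $O(\delta^{r+1})$ on compact sets.

\begin{proof}
Put $r=4k$ and choose $\eta>0$ with $(1+\eta)\mu<A$. We first claim that every
control path of length at most one has the same order-$r$ signature as a polygon
of length at most $1+\eta$ with a bounded number of segments, each using a single
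layer. Cut the path into $\nu$ arcs of equal length, and replace each arc by $L$
single-layer segments with the same total increment. This does not increase the
length. It changes the signature of each arc by $O(\nu^{-2})$, and hence the whole
signature by $O(1/\nu)$, uniformly over paths. For a sufficiently large fixed
$\nu$, Chow's theorem corrects the difference. This proves the claim.

Now cut the teacher's control path into $\lfloor D^{1/4}\rfloor$ arcs of equal
length, and apply the rescaled claim to each. All states stay in a bounded set,
and all partial compositions have bounded Lipschitz constants. We obtain a
composition of $O(D^{1/4})$ maps $S_\ell(X)$, with total
$\sum\norm X\le(1+\eta)\mu$, at distance $O(D^{-r/4})$ from $F$.

To execute $S_\ell(X)$, first use $2\lceil D\norm X/(2A)\rceil$ active rests at
$I$. They represent the integer part, rounded toward zero, of every entry of
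$DX$. Lemma~\ref{lem:corr} with $Y=1$ supplies the fractional parts to accuracy
$t^r$ in $O(D^{2/3})$ further steps. The total number of steps is at most
$(1+\eta)\mu D/A+O(D^{11/12})$, which is less than $D$ for large $D$. By
Lemma~\ref{lem:exec}, the additional error is $O(D^{-r})$. Enlarging $C_k$ covers
small $D$.
\end{proof}

\section{Discussion and Limitations}

\paragraph{Size of the overhead.} The proof of Theorem~\ref{thm:main} spends a
fraction $O(1/\sqrt{\log D})$ of its steps on bookkeeping, so the limiting
exponent is approached slowly. We make no claim about speed at practical depths.
The construction also uses that the coupling per step is exactly the reciprocal
of an integer. This holds for a bit shift, but not for an analog gain known only
approximately.

\paragraph{What is sharp.} The constant $H(\mu)$ is the worst-case value over
architectures, with the explicit slack in \eqref{eq:sandwich}. For a general
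identifiable architecture, the exponent lies between $H(\mu)$ and
$\log Q+(23+\log L)/P$. In Theorem~\ref{thm:sample} the order $\log L$ and the
factor $1/d$ are sharp, but the exact exponent of a general library remains open.
No optimality is claimed for Theorem~\ref{thm:flow}.

\section{Conclusion}

A fixed horizon and a fixed low-bit library do not force a first-order depth law.
Once the library can pass values between registers by unit linear couplings, and
the target stays inside its range, depth buys digits of precision. For
real-weight networks the optimal rate is governed by the entropy of a quantized
weight at the teacher's amplitude. For general libraries on finite samples,
typical interior targets are matched at logarithmic depth.

\end{document}
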